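# Optimal Matching in Hilbert Spaces: Convexity, Linearization, and Central Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimal matching cost $W_p^p({\rm P}_n,{\rm Q}_n)$, $1\le p\le2$, between two samples of size $n$ in an infinite-dimensional Hilbert space is asymptotically normal, including under the null hypothesis ${\rm P}={\rm Q}$, where the usual central limit theorems degenerate. The laws need not be Gaussian or smooth. It suffices that they have densities, with all positive and negative moments, with respect to a product measure with polynomially decaying spectrum and regular factors. This covers diffusions with bounded measurable drift and cubic measures. The normal approximation has rate $(\log n)^{-1/2+o(1)}$, uniformly over null and alternative. The proof combines the exchange property of assignments, which makes the expected cost convex in $\rm P$, with a quantitative form of the almost sure differentiability of convex functions. In a second part, we construct a consistent variance estimator, show that the permutation distribution degenerates on the scale of the null distribution, and compute the mean and variance for Gaussian data.

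## 1. Introduction

### 1.1 Transport costs under the null hypothesis

Let $X_1,\dots,X_n\sim{\rm P}$ and $Y_1,\dots,Y_n\sim{\rm Q}$ be independent, with empirical measures ${\rm P}_n$ and ${\rm Q}_n$. The optimal matching cost
$$T_n:=W_p^p({\rm P}_n,{\rm Q}_n)=\frac1n\min_{\sigma}\sum_{i=1}^n\|X_i-Y_{\sigma(i)}\|^p,$$
where $\sigma$ ranges over permutations, has been studied since Ajtai, Komlós and Tusnády (1984). It is also the statistic of the two-sample Wasserstein test.

In Euclidean spaces, del Barrio and Loubes (2019) and del Barrio, González-Sanz and Loubes (2024) proved central limit theorems for $\sqrt n(T_n-\mathbb ET_n)$. González-Sanz, Hallin and Sen (2023, Theorem 3.2) obtained a one-sample quadratic version in Hilbert spaces from their uniqueness and stability theory for monotone maps. In these results the limiting variance is that of the population Kantorovich potentials, so it vanishes when ${\rm P}={\rm Q}$.

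Non-degenerate null limits are known on the line (del Barrio, Giné and Utzet, 2005) and on finite spaces (Sommerfeld and Munk, 2018); see del Barrio et al. (2025) for a survey. Feng and Mordant (2026) and Feng (2026) recently settled the one-sample quadratic problem for the uniform law on a flat torus of any fixed dimension. In infinite dimension, bounds on the mean and concentration inequalities are available (Lei, 2020), but we know of no non-degenerate null limit for the two-sample cost.

### 1.2 Optimal matching in Hilbert spaces

Two-sample testing for functional data is among the motivations given by González-Sanz, Hallin and Sen. Their theorem leaves open the basic question for that application: *how does $T_n$ fluctuate when both samples come from the same infinite-dimensional law?*

Theorem 2.1 answers it for a nonparametric class of laws. The standard deviation of $\sqrt n\,T_n$ is at least $\mathbb ET_n\,(\log n)^{-1/2-o(1)}$, and its non-additive part contributes at most $\mathbb ET_n\,(\log n)^{-1+o(1)}$. Asymptotic normality follows, whether or not ${\rm P}={\rm Q}$.

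Under the null there is no population potential around which to linearize. We work instead with the *cavity function* $Z(x)$, the total optimal cost as a function of the position $x$ of one observation, a device familiar from Mézard and Parisi (1986). The task is to show that $Z$ is nearly deterministic. There are three steps.

1. The expected cost is exactly convex in $\rm P$, because the interaction between two observations is a positive semidefinite kernel (Lemma 2.4).
2. This convex function has no corner, because a small change of $\rm P$ can also be realized by moving the observations slightly (Lemma 2.5). Hence each linear functional of $Z$ has variance $O(n^{-c})$ (Lemma 2.6).
3. In infinite dimension, $n^{o(1)}$ linear functionals determine $Z$ with an error smaller than its own variation (Lemmas 2.7 and 2.8).

Several ingredients are borrowed. The exchange property of assignments goes back to Shapley (1962) and Dress and Wenzel (1992). Hirai and Murota (2004) relate it to tree metrics, and Dughmi, Roughgarden and Yan (2011) use a similar positivity for matroid rank functions. Passing from concentration of a convex function to concentration of its derivative is standard for spin glasses (Panchenko, 2013). Lemma 2.5 quantifies the almost sure differentiability on which González-Sanz, Hallin and Sen rely; a related finite-dimensional estimate is due to Carlier, Delalande and Mérigot (2024).

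### 1.3 Statistical applications

Theorem 3.1 makes the normalization data-driven. It also shows that the permutation distribution of $T_n$ is much narrower than its null distribution. For Gaussian data and $p=2$, Theorem 3.2 identifies the leading term. For two samples of Brownian paths in $L^2[0,1]$, it gives
$$\mathbb ET_n\sim\frac{2I^2}{\pi^2\log n},\qquad \operatorname{Var}T_n\sim\frac{4I^2(I^2-\pi/3)}{\pi^4\,n\log^3n},\qquad I:=\int_0^1\sqrt{\frac{u}{1-u^2}}\,du.\tag{1}$$

Our proofs do not cover unequal sample sizes, $p>2$, or spectra decaying faster than every power.

## 2. A central limit theorem for optimal matching in Hilbert spaces

### 2.1 Preliminaries: definitions and notation

#### 2.1.1 Admissible distributions

Let $\mathcal H$ be a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$.

**Definition 2.1.** A *base measure* ${\rm P}_0$ is the law of $\sum_k\sqrt{\lambda_k}\,\eta_ke_k$, where

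- $\lambda_k>0$ and $\log\lambda_k/\log k\to-\beta$ for some $\beta>1$;
- the $\eta_k$ are independent and centered, with absolutely continuous distribution functions satisfying $L^{-1}\min(F_k,1-F_k)\le F_k'\le L$ a.e., for some constant $L$.

Given finite numbers $M=(M_q)_{q\in\mathbb N}$, denote by $\mathcal P_M({\rm P}_0)$ the class of probability measures $\varphi{\rm P}_0$ with $\int(\varphi^q+\varphi^{-q})\,d{\rm P}_0\le M_q$ for all $q$.

All centered log-concave laws of variance one qualify as scores $\eta_k$ (Bobkov, 1999), in particular Gaussian, Laplace and uniform ones. Uniform scores give the cubic measures of González-Sanz, Hallin and Sen, up to translation. Wiener measure on $L^2[0,1]$ is a base measure with $\beta=2$. By Girsanov's theorem, its classes $\mathcal P_M$ contain the laws of diffusions $dX=b(t,X)dt+dW$, $X_0=0$, with bounded measurable drift.

Write $\eta_k=\tau_k(G_k)$, where the $G_k$ are independent standard normal variables with distribution function $\Phi$, and $\tau_k=F_k^{-1}\circ\Phi$. Then $\tau_k$ is locally Lipschitz and
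$$\Phi'(u)/L\le\tau_k'(u)\le C(1+|u|).\tag{2}$$
Thus $|\eta_k|\le C(1+G_k^2)$, and $\|x\|$ has an exponential tail under ${\rm P}_0$.

Throughout, $\ell:=\log n$, $n$ is large, and $a\preceq b$ means $a\le n^{o(1)}b$. Constants and $o(1)$ terms depend only on ${\rm P}_0$, $M$, $p$, and any exponents fixed in a proof.

#### 2.1.2 Some classical results

Besides the inequalities of Bernstein, Hoeffding, Burkholder and Doob, we use the following.

**(F1)** If $V=\sum_SV_S$ is the Hoeffding decomposition of a function of independent variables, and $\operatorname{Var}_j$ is the variance in the $j$th variable, then $\operatorname{Var}V\le\sum_S|S|\,\mathbb EV_S^2=\sum_j\mathbb E\operatorname{Var}_jV$.

**(F2)** If $G$ is standard normal in $\mathbb R^D$ and $G'$ has density $1+u$ relative to the law of $G$, they can be coupled with $\mathbb E|G-G'|^2\le2\,\mathbb Eu(G)^2$. This is Talagrand's (1996) inequality, with entropy bounded by $\chi^2$.

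**(F3)** The orthonormal Hermite polynomials satisfy $\partial_kH_\alpha=\sqrt{\alpha_k}H_{\alpha-e_k}$. Moreover, $\sum_\alpha r^{|\alpha|}\langle q,H_\alpha\rangle^2\le\|q\|_{1+r}^2$ for $0<r\le1$ (Nelson, 1973).

**(F4)** A sum of independent centered variables bounded by $B$, with total variance $v$, is after standardization within $W_1$-distance $CB/\sqrt v$ of $N(0,1)$ (Esseen, 1958).

### 2.2 Linearization and asymptotic normality

#### 2.2.1 The main result

Let $t_n:=\mathbb ET_n$ and $\sigma_n^2:=\operatorname{Var}T_n$. The Hájek projection of $T_n$ is
$$L_n:=\sum_i\big(\mathbb E[T_n|X_i]-t_n\big)+\sum_j\big(\mathbb E[T_n|Y_j]-t_n\big).$$

**Theorem 2.1.** *Let $1\le p\le2$. Uniformly over ${\rm P},{\rm Q}\in\mathcal P_M({\rm P}_0)$:*

*(i) $t_n\ge\ell^{-p(\beta-1)/2-o(1)}$, and $t_n=\ell^{-p(\beta-1)/2+o(1)}$ if ${\rm P}={\rm Q}$;*

*(ii) $\sqrt n\,\sigma_n\ge t_n\,\ell^{-1/2-o(1)}$ and $\sqrt n\,\|T_n-t_n-L_n\|_2\le t_n\,\ell^{-1+o(1)}$;*

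*(iii) the law of $(T_n-t_n)/\sigma_n$ is within $W_1$-distance $\ell^{-1/2+o(1)}$ of $N(0,1)$.*

Part (i) is of a known type (compare Lei, 2020) and fixes the scale for the other two.

#### 2.2.2 Truncation and the cavity function

**Lemma 2.2.** *There are $c>0$ and a smooth compactly supported $\omega\ge0$ such that, with $u_k:=\omega(G_k)\tau_k'(G_k)$ and $(\eta_k')$ an independent copy of $(\eta_k)$,*
$$\sum_{m<k\le2m}u_k(\eta_k-\eta_k')\ge cm\tag{3}$$
*with probability at least $1-e^{-cm}$, for every $m$. When (3) holds, the corresponding points of $\mathcal H$ satisfy $\|x-x'\|^2\ge c'm\min_{m<k\le2m}\lambda_k$.*

*Proof.* The $\eta_k$ are centered, with uniformly bounded densities and variances. So $\mathbb E(\eta_k)_+$ is bounded below, and the Paley–Zygmund inequality gives $u_0$ and $c_0>0$ with $\tau_k\ge c_0$ on $[u_0,\infty)$ for all $k$. Take $\omega\not\equiv0$ supported in $[u_0,u_0+1]$. By (2), $0\le u_k\le C$, and the summands in (3) are independent and uniformly subexponential, with means bounded below by a positive constant. Bernstein's inequality gives the first claim, and Cauchy–Schwarz the second. ∎

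Put $\delta=\ell^{-\beta}$ and $R=\ell^2$. Apply Lemma 2.2 with $m=\lceil\ell^{3/2}\rceil$, together with the tail bound on $\|x\|$ and Cauchy–Schwarz. All distances $\|X_i-Y_j\|$ then lie in $[\delta,R]$, except with probability smaller than any power of $1/n$.

We replace the cost by $c(x,y)=\chi(\|x-y\|)$. Here $\chi(\delta)=\delta^p$, and $\chi'(r)$ is $pr^{p-1}$ times a smooth cutoff with values in $[0,1]$, equal to one on $[\delta,R]$ and zero outside $[\delta/2,2R]$. Then
$$\min(r,R)^p\le\chi(r)\le r^p+\delta^p,\qquad 0\le\chi'\le4\chi^{1-1/p},\tag{4}$$
and $\chi$, $\chi'$, $\chi'/r$ and $|\chi''|$ are bounded by some $A=\ell^{O(1)}$.

By Markov's inequality, there is $K=n^{o(1)}$ such that both densities lie in $[2/K,K/2]$ outside a set of ${\rm P}_0$-measure $n^{-40}$. Clip them to this interval and renormalize. This changes the laws by $O(n^{-20})$ in total variation and preserves the moment bounds up to constants.

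The original and modified problems can be coupled to coincide outside an event of probability $O(n^{-19})$. Total optimal costs have $L^4$ norm $\preceq n$, so they change by $O(n^{-3})$ in $L^2$, which is negligible in all our estimates. **Until Section 3.2, we therefore use the cost $c$ and assume that both densities lie in $[1/K,K]$.** We write ${\rm P}=\varphi{\rm P}_0$.

Let $\mathcal C(x_1,\dots,x_n):=\min_\sigma\sum_ic(x_i,Y_{\sigma(i)})$, let $\mathcal C:=\mathcal C(X_1,\dots,X_n)$, and put $t:=\mathbb E\mathcal C/n$. Changing one point of either sample changes $\mathcal C$ by at most $A$. Define
$$Z(x):=\mathcal C(x,X_2,\dots,X_n)-\mathcal C(0,X_2,\dots,X_n),\qquad g(x):=\mathbb EZ(x).$$
Both functions are bounded by $A$ and $A$-Lipschitz.

Let $\zeta(x)$ be the average of $\nabla_xc(x,Y_{\sigma(1)})$ over the permutations optimal for $(x,X_2,\dots,X_n)$, and let $\bar\zeta:=\mathbb E\zeta$. Keeping those permutations while moving $x$ gives
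$$Z(x+u)\le Z(x)+\langle\zeta(x),u\rangle+A\|u\|^2,\tag{5}$$
and the same inequality holds for $(g,\bar\zeta)$. In particular, on each line parallel to $e_k$, the a.e. derivatives of $Z$ and $g$ are the coordinates $\zeta_k$ and $\bar\zeta_k$.

If $\sigma$ is chosen uniformly among the optimal permutations, exchangeability shows that $(X_1,Y_{\sigma(1)})$ has marginals $\rm P$ and $\rm Q$ and mean cost $t$.

#### 2.2.3 Six lemmas

**Lemma 2.3.** *Part (i) of Theorem 2.1 holds for $t$.*

*Proof.* Fix $\kappa\in(0,1)$. The lower bound follows from (4), Lemma 2.2 with $m=\lceil\ell^{1+\kappa}\rceil$, and a union bound over the $n^2$ pairs.

For ${\rm P}={\rm Q}$, take $m=\lfloor\ell^{1-\kappa}\rfloor$. In the first $m$ coordinates, partition $[-R,R]^m$ into $n^{o(1)}$ cubes of side at most $\ell^{-\beta-1}$, and match as many points as possible within cubes. By Cauchy–Schwarz, the expected unmatched fraction is $\preceq n^{-1/2}$. Since $\int\eta_k^2\,d{\rm P}\le C$,
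$$t\le C\delta^p+C\Big(\sum_{k>m}\lambda_k\Big)^{p/2}+n^{-1/3}.$$
As $\kappa$ is arbitrary, the lemma follows. ∎

Fix the $Y_j$ and $x_3,\dots,x_n$, and write $S(x,x'):=\mathcal C(x,x',x_3,\dots,x_n)$.

**Lemma 2.4.** *Let $\nu$ be a finite signed measure of total mass zero, and put $B:=\iint S\,d\nu\,d\nu$. Then $B\ge0$, and for all $x',o\in\mathcal H$,*
$$\Big(\int\big[S(x,x')-S(x,o)\big]\,d\nu(x)\Big)^2\le2AB.\tag{6}$$

*Proof.* We first show that, for any four points,
$$S(a,b)+S(a',b')\ge\min\{S(a',b)+S(a,b'),\ S(b',b)+S(a,a')\}.\tag{7}$$
Superpose optimal matchings for the two terms on the left, treating $a,b,a',b'$ as distinct vertices. These four vertices have degree one, and every other vertex has one edge from each matching. The alternating path starting at $a$ reaches each subsequent vertex on the $x$-side through an edge of the second matching. It therefore ends at $a'$ or $b'$. Exchanging the two matchings along this path preserves their total cost and proves (7).

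Set $\Theta(x,x'):=S(x,x')-S(x,o)-S(x',o)+S(o,o)$. Applying (7) to $(x,x',o,o)$ and to $(x,x',x'',o)$ gives
$$0\le\Theta\le2A,\qquad\Theta(x,x')\ge\min\{\Theta(x,x''),\Theta(x'',x')\}.$$
So for each $u\ge0$, the relation $\Theta>u$ is symmetric and transitive. On a finite set, its indicator matrix consists of disjoint diagonal blocks of ones and is positive semidefinite. Integrating in $u$ shows that $\Theta$ is a positive semidefinite kernel.

Being bounded and continuous, $\Theta$ defines a positive semidefinite form on finite signed measures. Now $B=\iint\Theta\,d\nu\,d\nu\ge0$, and (6) is the Cauchy–Schwarz inequality for $\nu$ and the point mass at $x'$. ∎

Whenever ${\rm P}+s\nu$ is a probability measure, let $\mathbb E_s$ denote expectation with the $X_i$ drawn from it, and put $\Psi(s):=\mathbb E_s\mathcal C/n$. This is a polynomial in $s$, with
$$\Psi'(0)=\int g\,d\nu,\qquad\Psi''(s)=(n-1)\,\mathbb E_sB\ge0.\tag{8}$$

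**Lemma 2.5.** *There is $a=a(\beta)\in(0,1/16]$ with the following property. Let $\nu=h{\rm P}_0$, where $|h|\le1$, $\int h\,d{\rm P}_0=0$, and $h$ depends on the first $n$ coordinates. Then, uniformly in $h$ and in $1/n\le|s|\le1/K$,*
$$0\le\Psi(s)-\Psi(0)-s\Psi'(0)\preceq|s|^{1+a}.$$

*Proof. Step 1: a short coupling.* The measures $\rm P$ and ${\rm P}+s\nu$ share the component ${\rm P}-{\rm P}_0/K$. Their remaining components are proportional to ${\rm P}_0$ and $(1+Ksh){\rm P}_0$. Couple these by (F2) in the first $n$ Gaussian coordinates.

All $2n$ Gaussian coordinates involved are at most $\ell$ in absolute value, except with probability $6ne^{-\ell^2/2}$. Use (2) on the good event and fourth moments on its complement. We obtain $X\sim{\rm P}$ and $X+\Delta\sim{\rm P}+s\nu\le2{\rm P}$ with $\|\Delta\|_2\preceq|s|$.

*Step 2: comparison of costs.* Move the $X_i$ by independent copies of this coupling, keeping a uniformly chosen optimal permutation. This gives
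$$\Psi(s)-\Psi(0)\le\mathbb E\langle\bar\zeta(X),\Delta\rangle+A\|\Delta\|_2^2.$$
On the other hand, (8) and (5), applied at $X+\Delta$, give
$$s\Psi'(0)=\mathbb E[g(X+\Delta)-g(X)]\ge\mathbb E\langle\bar\zeta(X+\Delta),\Delta\rangle-A\|\Delta\|_2^2.$$
It remains to show that $\|\bar\zeta(X+\Delta)-\bar\zeta(X)\|_2\preceq|s|^a$.

*Step 3: Lipschitz approximation of $\bar\zeta$.* Let $\theta=|s|^{1/4}$ and $m=\lceil|s|^{-1/(4\beta+8)}\rceil$, and define
$$V(x):=\sum_{k\le m}\frac{g(x+\theta e_k)-g(x)}{\theta}\,e_k.$$
Its Lipschitz constant is at most $2A\sqrt m/\theta\preceq|s|^{-1/2}$.

For $k\le m$, the function $\bar\zeta_k-V_k+A\theta$ is nonnegative by (5). Its integral along any segment $|x_k|\le R$ parallel to $e_k$ is at most $A\theta(1+2R)$, since $g$ is $A$-Lipschitz with derivative $\bar\zeta_k$. Under ${\rm P}_0$, the coordinate $x_k$ is independent of the others, has density at most $L/\sqrt{\lambda_k}$, and leaves $[-R,R]$ with probability less than $1/n$. Since ${\rm P}\le K{\rm P}_0$ and $|\bar\zeta_k-V_k|\le2A$,
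$$\sum_{k\le m}\int(\bar\zeta_k-V_k)^2\,d{\rm P}\preceq\theta\, m^{1+\beta/2}\preceq|s|^{1/8}.$$
Next, $\nabla_xc(x,y)$ is a multiple of $x-y$ with coefficient at most $A$, and a matched pair has marginals $\rm P$ and $\rm Q$. Hence $\sum_{k>m}\int\bar\zeta_k^2\,d{\rm P}\preceq m^{1-\beta}$.

Thus $\|\bar\zeta-V\|_{L^2({\rm P})}\preceq|s|^a$ with $a=\min\{1/16,(\beta-1)/(8\beta+16)\}$. Also $\|V(X+\Delta)-V(X)\|_2\preceq|s|^{1/2}$, which completes the proof. ∎

**Lemma 2.6.** *Uniformly over functions $h$ of the first $n$ coordinates with $\int h\,d{\rm P}_0=0$ and $\int h^2\,d{\rm P}_0\le1$,*
$$\operatorname{Var}\Big(\int Zh\,d{\rm P}_0\Big)\preceq n^{-a/8}.$$

*Proof.* Assume first that $|h|\le1$. Put $\nu=h{\rm P}_0$, so that $0\le B\le2A$.

*Step 1: the curvature at zero.* Let $s_0=1/(K\ell\sqrt n)$. For $0\le s\le s_0$, the variables $sh(X_i)/\varphi(X_i)$ are centered under $\rm P$ and bounded by $1/(\ell\sqrt n)$. By Hoeffding's inequality, the likelihood ratio $\prod_i(1+sh(X_i)/\varphi(X_i))$ is at least $1/e$, except with probability $e^{-\ell^2/8}$. Since $B\ge0$, (8) yields
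$$\Psi''(0)\le e\Psi''(s)+2nAe^{-\ell^2/8}.$$
Integrating twice over $[0,s_0]$ and applying Lemma 2.5, we get
$$\Psi''(0)\preceq s_0^{a-1}\preceq n^{(1-a)/2}.\tag{9}$$

*Step 2: a random convex function.* Let $\theta=n^{-1/2+a/4}$ and $s_1=\theta/K$. For $|s|\le s_1$, define
$$\widehat\Psi(s):=\frac1n\int\mathcal C\;d\bigotimes_{i=1}^n\big((1-\theta)\delta_{X_i}+\theta{\rm P}+s\nu\big).$$
The factors are probability measures, so $\widehat\Psi$ is convex by Lemma 2.4. Moreover, $\mathbb E\widehat\Psi=\Psi$, and $\operatorname{Var}\widehat\Psi(s)\le A^2/n$ by (F1). The derivative $\widehat\Psi'(0)$ lies between the difference quotients over $[-s_1,0]$ and $[0,s_1]$. Lemma 2.5 therefore gives
$$\|\widehat\Psi'(0)-\Psi'(0)\|_2\preceq s_1^a+\frac1{s_1\sqrt n}\preceq n^{-a/4}.\tag{10}$$

*Step 3: removing the noise.* Let $z_i$ be the integral of $\mathcal C$ against $\nu$ in its $i$th argument, so that $z_1=\int Z\,d\nu$. Then $\widehat\Psi'(0)=n^{-1}\sum_iN_\theta z_i$, where $N_\theta$ averages over resampling each $X_j$ independently with probability $\theta$.

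Given the $Y_j$, the operator $N_\theta$ multiplies Hoeffding components of order $k$ by $(1-\theta)^k$, and $(1-(1-\theta)^k)^2\le\theta k$. By (F1), (6), (8) and (9),
$$\|z_i-N_\theta z_i\|_2^2\le\theta\sum_{j\ne i}\mathbb E\operatorname{Var}_{X_j}z_i\le2A\theta\,\Psi''(0)\preceq n^{-a/4}.$$
By symmetry of $\mathcal C$, the variables $z_i$ and $z_1$ differ in a single argument. So (6) also gives $\|z_i-z_1\|_2^2\le2A\Psi''(0)/(n-1)\preceq n^{-1/2}$. Together with (10), these bounds show that $z_1$ has standard deviation $\preceq n^{-a/8}$.

For general $h$, truncate at $n^{a/16}$ and recenter. The truncated part is bounded by $2n^{a/16}$, and the remainder has $L^1$ norm at most $2n^{-a/16}$. Since $|Z|\le A$, each part contributes a standard deviation $\preceq n^{-a/16}$. ∎

**Lemma 2.7.** $\ \mathbb E\operatorname{Var}_{\rm P}(Z-g)\le t^2\,\ell^{-2+o(1)}.$

*Proof.* By Lemma 2.3, it suffices to prove the bound $t^{2-2/p}\ell^{-\beta-1+o(1)}$, and additive errors $O(\ell^{-4\beta})$ can be ignored. Put $U=Z-g$ and fix $\kappa\in(0,1/2)$. The function $U$ is bounded by $2A$, and ${\rm P}(\varphi>\ell^\kappa)$ is smaller than any power of $1/\ell$. Hence
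$$\operatorname{Var}_{\rm P}U\le\ell^\kappa\operatorname{Var}_{{\rm P}_0}U+O(\ell^{-4\beta}).$$

Choose $D=\ell^{O(1)}$ with $A^2\sum_{k>D}\lambda_k\le\ell^{-5\beta}$. Since $U$ is $2A$-Lipschitz, replacing it by its ${\rm P}_0$-conditional expectation given $G_1,\dots,G_D$ causes a squared $L^2$ error $O(\ell^{-5\beta})$. Let $U_\alpha$ be the Hermite coefficients of this conditional expectation, and put $\mu_\alpha=\sum_k\alpha_k/\lambda_k$ and $\Lambda=\ell^{\beta+1-2\kappa}$.

*Low frequencies.* Let $\vartheta=\ell^{-\beta+\kappa}$ and $\beta'=\beta-\kappa/2$. Since $\lambda_k\le Ck^{-\beta'}$,
$$\log\#\{\alpha:\mu_\alpha\le\Lambda\}\le\vartheta\Lambda-\sum_k\log(1-e^{-\vartheta/\lambda_k})\le\ell^{1-\kappa}+C\vartheta^{-1/\beta'}=o(\ell).$$
Lemma 2.6 therefore gives $\mathbb E\sum_{0<\mu_\alpha\le\Lambda}U_\alpha^2\preceq n^{-a/8}$.

*High frequencies.* By (F3), the chain rule and Jensen's inequality,
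$$\sum_\alpha\mu_\alpha U_\alpha^2\le\int\Xi\,\|\zeta-\bar\zeta\|^2\,d{\rm P},\qquad\Xi:=\varphi^{-1}\max_{k\le D}\tau_k'(G_k)^2.$$
By (2), $\|\Xi\|_{L^q({\rm P})}\le C_q\log\ell$ for each $q$. So we may replace $\Xi$ by $\ell^\kappa$ at negligible cost. By (4) and Jensen's inequality, using $0\le2-2/p\le1$,
$$\mathbb E\int\|\zeta-\bar\zeta\|^2\,d{\rm P}\le\mathbb E\,\chi'(\|X_1-Y_{\sigma(1)}\|)^2\le16\,t^{2-2/p}.$$
The frequencies above $\Lambda$ thus contribute at most $C\ell^\kappa t^{2-2/p}/\Lambda$ to $\mathbb E\operatorname{Var}_{{\rm P}_0}U$. As $\kappa$ is arbitrary, the lemma follows. ∎

**Lemma 2.8.** $\ \operatorname{Var}_{\rm P}g\ge t^2\,\ell^{-1-o(1)}.$

*Proof.* Let $t_0$ be the value of $t$ when both samples have law $\rm Q$. If $t\ge2t_0$, apply (8) with $\nu={\rm Q}-{\rm P}$. Convexity and Cauchy–Schwarz give
$$t/2\le\Psi(0)-\Psi(1)\le\int g\,d({\rm P}-{\rm Q})\le C(\operatorname{Var}_{\rm P}g)^{1/2},$$
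because $d{\rm Q}/d{\rm P}$ is bounded in $L^2({\rm P})$.

Otherwise, $t^{2/p}=\ell^{1-\beta+o(1)}$ by Lemma 2.3. Fix a small $\kappa>0$, let $m=\lceil\ell^{1+\kappa}\rceil$, and set
$$h:=\sum_{m<k\le2m}\lambda_k^{-1}\big(G_k\omega(G_k)-\omega'(G_k)\big).$$
Under ${\rm P}_0$, this function is centered and $\|h\|_4\le m^{\beta+1/2+o(1)}$. Gaussian integration by parts gives
$$\int gh\,d{\rm P}_0=\mathbb E\Big[\frac{\chi'(r)}r\sum_{m<k\le2m}u_k(\eta_k-\eta_k')\Big].\tag{11}$$
Here the first observation $x$, with scores $\eta_k$, is drawn from ${\rm P}_0$. Its optimal partner has scores $\eta_k'$, and $r$ is the distance between the two.

By Lemma 2.2, inequality (3) holds for all $n$ possible partners simultaneously, and $r\in[\delta,R]$, except with probability $O(1/n)$. The integrand in (11) is bounded by $\ell^{O(1)}$, since $\|\nabla_xc\|\le A$. The exceptional event is therefore negligible.

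If $x$ had law $\rm P$, the event $\chi(r)>\ell^\kappa t$ would have probability at most $\ell^{-\kappa}$. For $x\sim{\rm P}_0$, its probability is $O(\ell^{-\kappa/2})$ by Cauchy–Schwarz. So, with probability at least $1/2$, we have $\chi'(r)/r=pr^{p-2}\ge(\ell^\kappa t)^{1-2/p}$. Consequently,
$$c\,m(\ell^\kappa t)^{1-2/p}\le\int gh\,d{\rm P}_0\le(\operatorname{Var}_{\rm P}g)^{1/2}\Big(\int\frac{h^2}\varphi\,d{\rm P}_0\Big)^{1/2}\le(\operatorname{Var}_{\rm P}g)^{1/2}\,m^{\beta+1/2+o(1)}.$$
This gives $(\operatorname{Var}_{\rm P}g)^{1/2}\ge t\,\ell^{-1/2-O(\kappa)}$, as required. ∎

#### 2.2.4 Proof of Theorem 2.1

Part (i) is Lemma 2.3. Define $Z^*$ and $g^*$ by exchanging the roles of the samples. The Hájek projection of $\mathcal C$ is
$$\mathcal L=\sum_i\big(g(X_i)-{\rm P}g\big)+\sum_j\big(g^*(Y_j)-{\rm Q}g^*\big).$$
By Lemma 2.8, $\operatorname{Var}\mathcal L\ge nt^2\ell^{-1-o(1)}$. By (F1) and Lemma 2.7,
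$$\operatorname{Var}(\mathcal C-\mathcal L)\le n\,\mathbb E\operatorname{Var}_{\rm P}(Z-g)+n\,\mathbb E\operatorname{Var}_{\rm Q}(Z^*-g^*)\le nt^2\ell^{-2+o(1)}.$$
The coupling of Section 2.2.2 transfers these bounds to $nT_n$. Since $L_n$ is the best additive approximation of $T_n-t_n$ in $L^2$, part (ii) follows. By (F4), the standardized $\mathcal L$ is within $W_1$-distance $n^{-1/2+o(1)}$ of $N(0,1)$. Combining this with the two variance bounds proves (iii). ∎

## 3. The variance: a consistent estimator and an explicit formula

### 3.1 Studentization and permutation distributions

Let $C_j$ be the total optimal cost after deleting $X_1$ and $Y_j$, and let $C_i^*$ be that after deleting $X_i$ and $Y_1$. Write $s^2(z)=(2n^2)^{-1}\sum_{j,k}(z_j-z_k)^2$ for the empirical variance of $z\in\mathbb R^n$, and put
$$\widehat\sigma_n^2:=\big(s^2(C)+s^2(C^*)\big)/n.$$

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, and uniformly in $\rm P$ and $\rm Q$:*

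*(i) $\widehat\sigma_n/\sigma_n\to1$ in probability, and hence $(T_n-\mathbb ET_n)/\widehat\sigma_n\xrightarrow{w}N(0,1)$;*

*(ii) if ${\rm P}={\rm Q}$, the variance of the permutation distribution of $T_n$ has expectation at most $\sigma_n^2\,\ell^{-1+o(1)}$.*

*Proof.* Keep the truncations fixed, and let $g^*_-$ be the version of $g^*$ for sample size $n-1$. Deleting one point from each sample changes $\mathcal C$ by at most $A$. Projecting this difference onto additive functions gives $\operatorname{Var}_{\rm Q}(g^*-g^*_-)\le A^2/(n-1)$.

For $j\ne k$, we have $C_j-C_k=Z_-^*(Y_k)-Z_-^*(Y_j)$, where $Z_-^*$ is a cavity function for size $n-1$ that is independent of $(Y_j,Y_k)$. Lemma 2.7 applies equally at size $n-1$ and yields
$$\mathbb E\,s^2\big((C_j+g^*(Y_j))_{j\le n}\big)\le t^2\ell^{-2+o(1)}.\tag{12}$$
The empirical variance of the $g^*(Y_j)$ is within $O(A^2/\sqrt n)$ of $\operatorname{Var}_{\rm Q}g^*$ in $L^1$. The same statements hold for $C^*$ and $g$. Part (i) now follows from Lemma 2.8 and $n\sigma_n^2\sim\operatorname{Var}_{\rm P}g+\operatorname{Var}_{\rm Q}g^*$.

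If ${\rm P}={\rm Q}$, the permutation distribution is the conditional law of $T_n$ given the unordered pooled sample. By symmetry, $L_n$ is a function of that pooled sample. The expected conditional variance is thus at most $\|T_n-t_n-L_n\|_2^2$, and Theorem 2.1(ii) applies. ∎

### 3.2 The Gaussian case

From now on, $p=2$, ${\rm P}={\rm Q}={\rm P}_0$, the $\eta_k$ are standard normal, and the cost is not truncated. Define $\varepsilon>0$ and $\rho_k\in(0,1)$ by
$$a_k:=1-\rho_k^2,\qquad\lambda_ka_k=\varepsilon\rho_k,\qquad-\tfrac12\sum_k\log a_k=\log n.\tag{13}$$
The last sum decreases continuously from $\infty$ to $0$ as $\varepsilon$ increases, so the solution is unique. Both that sum and $\sum_k\rho_k^2$ equal $\varepsilon^{-1/\beta+o(1)}$. Hence $\varepsilon=\ell^{-\beta+o(1)}$ and $\sum_k\rho_k^2=\ell^{1+o(1)}$. Put
$$f(x):=\sum_k(1-\rho_k)\langle x,e_k\rangle^2.$$

**Theorem 3.2.** *In this setting, $0\le\mathbb ET_n-2\sum_k\lambda_k(1-\rho_k)\le\varepsilon\,\ell^{o(1)}$, and*
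$$\big\|T_n-\mathbb ET_n-({\rm P}_n+{\rm Q}_n-2{\rm P})f\big\|_2\le\sigma_n\,\ell^{-1/2+o(1)},\qquad\sigma_n^2\sim\frac4n\sum_k\lambda_k^2(1-\rho_k)^2.$$

Three remarks are in order.

(a) [Sharpness] Since $\lambda_k(1-\rho_k)=\varepsilon\rho_k/(1+\rho_k)$, we have $n\sigma_n^2=\ell^{1-2\beta+o(1)}$. The variance lower bound in Theorem 2.1(ii) is therefore attained.

(b) [Brownian motion] Here $\#\{k:\rho_k>\rho\}\sim(\pi\sqrt\varepsilon)^{-1}\sqrt{(1-\rho^2)/\rho}$. Replace sums by integrals and, where convenient, substitute $u=(1-\rho)/(1+\rho)$. This gives $\pi\sqrt\varepsilon\,\ell\to I$, $\sum_k\rho_k/(1+\rho_k)\sim\ell$, and $\sum_k\rho_k^2/(1+\rho_k)^2\sim(1-\pi/(3I^2))\ell$. Formula (1) follows.

(c) [Related work] The $\rho_k$ are the correlations of the Gaussian entropic coupling (Janati et al., 2020), tuned to have mutual information $\log n$. For transport under an information constraint, see Bai, Wu and Özgür (2020). The bound (14) below is a capacity constraint in the sense of Korman and McCann (2015).

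### 3.3 Proof of Theorem 3.2

Identify a point with its sequence of scores, so that $\rm P$ becomes the standard Gaussian product measure $\gamma$. The symbol $\|\cdot\|$ still denotes the norm of $\mathcal H$. Let $\Gamma$ be the Gaussian coupling with independent coordinate pairs of correlations $\rho_k$. By (13), its density with respect to $\gamma\otimes\gamma$ is $ne^{-D}$, where
$$D(x,y):=\sum_k\frac{\rho_k^2(x_k^2+y_k^2)-2\rho_kx_ky_k}{2a_k}=\frac{\|x-y\|^2-f(x)-f(y)}{2\varepsilon}.$$
Under $\Gamma$, the variables $\xi_k:=(x_k-\rho_ky_k)/\sqrt{a_k}$ are independent standard normal, and independent of $y$.

Let $(X,Y)$ be a uniformly chosen pair of the optimal matching, which is a.s. unique. Both marginals are $\gamma$, and a union bound over the possible partners gives
$$\operatorname{Law}(X,Y)\le n\,\gamma\otimes\gamma=e^D\,\Gamma.\tag{14}$$
Unless stated otherwise, $D$ and $\xi$ are evaluated at $(X,Y)$. By (14), $\mathbb Ee^{-D}\le1$, so $\mathbb ED\ge0$ and $\|D_-\|_4\le C$.

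Let $g(y)=\mathbb E[nT_n|Y_1=y]$, and let $w$ be $(g-f)/(2\varepsilon)$, centered under $\gamma$. Differentiating the optimal cost, as in (5), gives
$$\sqrt{a_k}\,\partial_kw(y)=-\rho_k\,\mathbb E[\xi_k\,|\,Y=y].\tag{15}$$
Put $W:=\|w\|_2$ and $\mathcal N:=\|\max(1,D)\|_{5/2}$; both are finite. We will bound each in terms of the other.

**Lemma 3.3.** $W\le C\mathcal N$.

*Proof.* For $s=1,2,4,\dots$, let $E_s=\{s/2<\max(1,D)\le s\}$ and $\pi_s=\mathbb P(E_s)$. Markov's inequality gives $\sum_ss\sqrt{\pi_s}\le C\mathcal N$.

Put $F^s_\alpha(y)=\mathbb E[H_\alpha(\xi)\mathbf 1_{E_s}|Y=y]$. By (14), given $Y=y$, the law of $\xi$ restricted to $E_s$ has a density $q\le e^s$ with respect to $\gamma$, of mass $\theta(y)\le1$. Thus $\|q\|_{1+1/s}\le e\sqrt{\theta(y)}$, and (F3) gives
$$\sum_{|\alpha|=j}\|F^s_\alpha\|_2^2\le e^2s^j\pi_s.\tag{16}$$

Let $w_\alpha$ be the Hermite coefficients of $w$, and now put $\mu_\alpha=\sum_ka_k\alpha_k$. By (15) and (16) with $j=1$, we have $\sum_\alpha\mu_\alpha w_\alpha^2\le C\mathcal N^2$. This controls the coefficients with $\mu_\alpha>1/2$.

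Suppose that $0<\mu_\alpha\le1/2$. Since $X_k=\rho_kY_k+\sqrt{a_k}\xi_k$, the Hermite addition formula gives
$$A^s_\alpha:=\mathbb E[H_\alpha(X)\mathbf 1_{E_s}]=\sum_{j\ge0}Z^{s,j}_\alpha,\qquad Z^{s,j}_\alpha:=\sum_{\alpha'\le\alpha,\ |\alpha'|=j}\binom\alpha{\alpha'}^{1/2}\rho^{\alpha-\alpha'}a^{\alpha'/2}\langle H_{\alpha-\alpha'},F^s_{\alpha'}\rangle.$$
We have $\sum_{|\alpha'|=j}\binom\alpha{\alpha'}a^{\alpha'}\le\mu_\alpha^j/j!$. So Cauchy–Schwarz, Bessel's inequality and (16) imply
$$\sum_\alpha\mu_\alpha^{-j}|Z^{s,j}_\alpha|^2\le\frac{e^2s^j\pi_s}{j!},\qquad\sum_\alpha|A^s_\alpha|^2\le\pi_s.\tag{17}$$

Both marginals are $\gamma$, so $\sum_sA^s_\alpha=\sum_sZ^{s,0}_\alpha=0$. Therefore
$$\sum_sZ^{s,1}_\alpha=\sum_{s>1/\mu_\alpha}\big(Z^{s,1}_\alpha+Z^{s,0}_\alpha-A^s_\alpha\big)-\sum_{s\le1/\mu_\alpha}\ \sum_{j\ge2}Z^{s,j}_\alpha.$$
By (15), the left side equals $-\rho^\alpha\big(\sum_ka_k\alpha_k/\rho_k^2\big)w_\alpha$. Since $\rho^\alpha\ge e^{-\mu_\alpha}\ge1/2$, its absolute value is at least $\mu_\alpha|w_\alpha|/2$.

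Each term on the right satisfies $\mu_\alpha^{-2}\le s^{2-j}\mu_\alpha^{-j}$, where $j=0$ for $A^s_\alpha$. Divide by $\mu_\alpha$ and take $\ell^2$ norms in $\alpha$. By (17), the result is at most $C\sum_ss\sqrt{\pi_s}\le C\mathcal N$. ∎

Fix $\kappa\in(0,1/4)$ and put $b=\ell^\kappa$. Call a quantity *negligible* if it is smaller than every power of $1/\ell$. Under $\Gamma$, the function $D$ fluctuates by about $\sqrt\ell$, which is too much for our purpose. The next lemma reduces this to $b$.

**Lemma 3.4.** *There is a coupling $\Gamma'$ of $\gamma$ with itself, with density $q$ relative to $\gamma\otimes\gamma$, such that $\mathcal G:=\{D\le2b,\ q\le ne^{-b/2}\}$ has a complement of negligible $\Gamma'$-probability.*

*Proof.* Generate the pairs $(x_k,y_k)$ successively. Given the past, the $k$th pair is centered normal with unit variances and correlation $\rho_k+\theta_k\rho_ka_k$, where $\theta_k\in[-1/4,1/4]$ is predictable. Both marginals are then $\gamma$.

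The variables $z_k^\pm=(x_k\pm y_k)/\sqrt{2(1\pm\rho_k)}$ are conditionally independent, with variances $1\pm\theta_k\rho_k(1\mp\rho_k)$. The $k$th summand of $D$ is
$$D_k=\tfrac12\rho_k\big((z_k^-)^2-(z_k^+)^2\big)=-\theta_k\rho_k^2+\Delta_k,$$
where the $\Delta_k$ are martingale differences with $\|\Delta_k\|_j\le C_j\rho_k$ for all $j\ge2$. Define
$$R_k=b+\sum_{i>k}\rho_i^2,\qquad m_k=-\frac b{R_0}+\sum_{i\le k}\frac{\Delta_i}{R_i},$$
and take $\theta_k$ to be $m_{k-1}$ clipped to $[-1/4,1/4]$.

We have $b^2\le R_0$ and $\sum_{i\le k}\rho_i^2/R_i^2\le2/R_k$. Burkholder's inequality thus gives $\|m_k\|_j\le C_jR_k^{-1/2}$. By Doob's inequality, clipping occurs with negligible probability. In its absence, induction gives $\sum_{i\le k}D_i=b+R_km_k$, so that $3b/4\le D\le5b/4$.

The $k$th increment of $\log(d\Gamma'/d\Gamma)$ has conditional mean $O(\theta_k^2\rho_k^2)$. These means have a bounded sum, so $\Gamma'\ll\Gamma$. The centered increment has conditional $L^j$ norm at most $C_j|\theta_k|\rho_k$. Since $\sum_k\rho_k^2/R_{k-1}\le\log(R_0/b)$, Burkholder's inequality gives $\|\log(d\Gamma'/d\Gamma)\|_j\le C_j\log\ell$. This logarithm therefore exceeds $b/4$ with negligible probability. As $q=ne^{-D}\,d\Gamma'/d\Gamma$, the lemma follows. ∎

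**Lemma 3.5.** $\mathbb ED\le Cb$ and $\mathcal N\le Cb^{2/5}(W+b)^{3/5}$.

*Proof. Step 1: a competing plan.* Consider the matrix with entries $(q\mathbf 1_{\mathcal G})(X_i,Y_j)/n$. Conditioning on the corresponding observation shows that each row or column sum differs from one by at most $\Gamma'(\mathcal G^c)+e^{-b/4}$ in $L^1$. Scale down the rows with sum above one, then the columns with sum above one, and complete the result to a doubly stochastic matrix. The expected fraction of mass added is negligible.

Choose $i$ uniformly, put $J=\sigma(i)$, and draw $J'$ from row $i$ of this matrix. Given the samples, both $J$ and $J'$ are uniform. Write $D=D(X_i,Y_J)$ and $D'=D(X_i,Y_{J'})$. Then $D'\le2b$ outside a negligible event, and $\|D'\|_8\le C/\varepsilon$. Hence $\|D'_+\|_4\le Cb$. Optimality of $\sigma$ gives $\mathbb ED\le\mathbb ED'\le Cb$.

*Step 2: dual prices.* The deletion costs $C_j$ satisfy
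$$\|X_i-Y_j\|^2+C_j\ge\|X_i-Y_{\sigma(i)}\|^2+C_{\sigma(i)}\qquad\text{for all }i,j.\tag{18}$$
This is a classical property of marginal values (compare Leonard, 1983). For $i=1$, the right side is the optimal cost, so (18) holds. For $i\ne1$, give the arc $j\to\sigma(i)$ the length $\|X_i-Y_j\|^2-\|X_i-Y_{\sigma(i)}\|^2$. Optimality excludes negative cycles. A matching omitting $X_1$ and $Y_j$ differs from the restriction of $\sigma$ by cycles and a path from $\sigma(1)$ to $j$. So $C_j-C_{\sigma(1)}$ is the shortest-path distance, and (18) is the triangle inequality.

Let $v_j=-(C_j+f(Y_j))/(2\varepsilon)$, shifted to have empirical mean zero. We have $t_n/\ell=\varepsilon\ell^{o(1)}$. Hence (12), transferred to the untruncated cost as in Section 2.2.2, gives $\|v_J\|_2\le W+b$. With $B:=D-D'$, inequality (18) reads $v_{J'}\le v_J-B$.

*Step 3: higher integrability.* Let $\phi(u)=u|u|^{3/2}$. Since $v_J$ and $v_{J'}$ have the same law and $\phi$ is increasing, $\mathbb E[\phi(v_J)-\phi(v_J-B)]\le0$. For all real $u$ and $B$,
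$$\phi(u)-\phi(u-B)\ge2^{-3/2}B_+^{5/2}-\tfrac52B_-(|u|+B_-)^{3/2}.$$
Also $\|B_-\|_4\le\|D'_+\|_4+\|D_-\|_4\le Cb$. Hölder's inequality now gives $\mathbb EB_+^{5/2}\le Cb(W+b)^{3/2}$. The lemma follows because $D\le B_++D'_+$. ∎

*Proof of Theorem 3.2.* Lemmas 3.3 and 3.5 give $W\le Cb^{2/5}(W+b)^{3/5}$, hence $W\le Cb$. As $\kappa$ is arbitrary, $W\le\ell^{o(1)}$ and $0\le\mathbb ED\le\ell^{o(1)}$. The statement on the mean follows from $\mathbb ET_n=2{\rm P}f+2\varepsilon\mathbb ED$.

Finally, $L_n=({\rm P}_n+{\rm Q}_n-2{\rm P})(f+2\varepsilon w)$. The term in $f$ has variance $4n^{-1}\sum_k\lambda_k^2(1-\rho_k)^2=\varepsilon^2\ell^{1+o(1)}/n$. The term in $w$ has variance at most $\varepsilon^2\ell^{o(1)}/n$, and so does $T_n-L_n$ by Theorem 2.1(ii). ∎

## References

- Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.
- Bai, Y., Wu, X. and Özgür, A. (2020). Information constrained optimal transport: from Talagrand, to Marton, to Cover. arXiv:2008.10249.
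- Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Carlier, G., Delalande, A. and Mérigot, Q. (2024). Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*
- del Barrio, E., Giné, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* 11.
- del Barrio, E., González-Sanz, A. and Loubes, J.-M. (2024). Central limit theorems for general transportation costs. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
- del Barrio, E., González-Sanz, A., Loubes, J.-M. and Rodríguez-Vítores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.
- del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
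- Dress, A. and Wenzel, W. (1992). Valuated matroids. *Adv. Math.* 93.
- Dughmi, S., Roughgarden, T. and Yan, Q. (2011). From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*.
- Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl.* 121.
- Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.
- Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
- González-Sanz, A., Hallin, M. and Sen, B. (2023). Monotone measure-preserving maps in Hilbert spaces: existence, uniqueness, and stability. arXiv:2305.11751.
- Hirai, H. and Murota, K. (2004). M-convex functions and tree metrics. *Japan J. Indust. Appl. Math.* 21.
- Janati, H., Muzellec, B., Peyré, G. and Cuturi, M. (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*.
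- Korman, J. and McCann, R. (2015). Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.* 367.
- Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26.
- Leonard, H. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *J. Polit. Econ.* 91.
- Mézard, M. and Parisi, G. (1986). Mean-field equations for the matching and the travelling salesman problems. *Europhys. Lett.* 2.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer.
- Shapley, L. (1962). Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9.
- Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.
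- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
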